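\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]

\newcommand{\Em}{\mathbb E}
\newcommand{\Pm}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\begin{center}
{\large\bf Polynomial-time Monte Carlo for the exponent of\\[2pt]
terminal unreliability in well-connected networks}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This note concerns the probability $u$ that independent edge failures disconnect a
given set of terminals in an undirected network with $n$ vertices. We call the network
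well connected if, for a fixed $\gamma>0$, the expected number of failed cuts is at most
one when every failure probability $q_e$ is increased to $q_e^{1-\gamma}$. Even for such
networks, approximating $u$ within a constant factor is \#BIS-hard. For well-connected
networks and every fixed $\eps>0$, we give a polynomial-time Monte Carlo algorithm that
estimates $\ln(1/u)$ with error $\eps\ln(1/u)+O(1)$. We also give an unbiased estimator
of $u$ that reaches any fixed relative accuracy with work $n^{O(1)}u^{-\eps}$. The
constants do not depend on the graph, the terminals or the failure probabilities. Both
results rest on a minimum cut computation in a tree of randomly perturbed copies of the
network. For fixed $\eps$, the same computation approximates in polynomial time the log
partition function of any ferromagnetic Ising model with arbitrary fields, with error
$\eps$ times the entropy plus a constant. In particular, it gives the number $N$ of
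independent sets of any bipartite graph within a factor $O(N^\eps)$.
\end{abstract}

\section{Introduction}
The designer of a communication network often has to tell whether its critical sites
lose contact with probability $10^{-20}$ or $10^{-40}$. Neither value can be observed by
crude Monte Carlo (MC), and a large literature on rare-event simulation has grown around
this question.

The problem is the following. Let $G(V,E,T)$ be a connected undirected graph with $n$
vertices and a set $T\subseteq V$ of at least two terminals. Each edge $e$ fails
independently with probability $q_e\in(0,1)$. The {\it unreliability} $u$ is the
probability that the surviving edges do not connect $T$. We call $L=\ln(1/u)$ its
{\it exponent}.

In the evolution model of Elperin, Gertsbakh and Lomonosov \cite{EGL}, edge $e$ appears
at an exponential time with rate $\lambda_e=\ln(1/q_e)$, and $u$ is the probability that
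$T$ is still disconnected at time $1$. Given the order in which components merge, this
probability is the tail of an exponential convolution. Gertsbakh, Neuman and Vaisman
\cite{GNV}, motivated by unreliabilities between $10^{-30}$ and $10^{-40}$, gave a stable
estimator for the distribution function of such a convolution. Their analysis concerns a
single trajectory. It leaves open how much work the network problem needs when the
network is large and its failure is rare. We address this question.

A {\it cut} is a set $S\subsetneq V$ that contains a fixed terminal $v_1$. It is a
{\it terminal cut} if $T\not\subseteq S$. For $S\subseteq V$ let $\lambda(S)$ be the
total rate of the edges with exactly one end in $S$. A cut {\it fails} if all these edges
fail. The expected number of cuts crossed by no edge at time $t$ is
\begin{equation}\label{z.def}
 z(t)=\sum_{\text{cuts }S}e^{-t\lambda(S)} .
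\end{equation}
Fix $\gamma\in(0,1)$. We say that the network is {\it well connected} if
$z(1-\gamma)\le 1$. Informally, the union bound shows that the whole network becomes
connected a little before time $1$. The condition puts no upper limit on how strongly
the terminals are connected to each other.

We begin with what is known about the complexity of the problem.
\begin{itemize}
\item For $T=V$, Karger \cite{Karger} gave a fully polynomial randomized approximation
scheme (FPRAS). For a common failure probability it can now be run in almost linear time
\cite{CLP}. Karger's method extends to general $T$ if the smallest terminal cut is within
a constant factor of the smallest cut. Lomonosov \cite{Lomonosov}, and Karp and Luby
\cite{KL} for planar networks, proved polynomial bounds under conditions on the failure
probabilities.

\item For $|T|=2$, Feng, Fu and Guo \cite{FFG} recently found an FPRAS for $1-u$. This
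gives no relative estimate of a small $u$. They also proved that an FPRAS for $u$ would
give one for \#BIS, the problem of counting independent sets in a bipartite graph, which
is conjectured to have none \cite{DGGJ}.
\end{itemize}
Next, we recall the methods that can be applied to a general terminal set.
\begin{itemize}
\item {\it Evolution}, {\it splitting} and {\it importance sampling} estimators
\cite{EGL,Botev,LRST} work well in many experiments. Some have bounded relative error
when the graph is fixed and the $q_e$ tend to zero. Such bounds depend on the graph.

\item The {\it minimum cut} approximation keeps only the most likely terminal cut. It
ignores the number of competing cuts, and can miss $L$ by a constant factor even in a
well-connected network (Section \ref{examples.sec}).

\item {\it Random perturbation} methods estimate the logarithm of a sum by maximizing a
randomly perturbed objective \cite{BS,PY,HJ,HMJ}. Their tractable versions give bounds
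that are not tight in general, and the exact nested formula of \cite{HJ} has exponential
cost. Variational bounds for ferromagnetic models \cite{Ruozzi,DK} are not tight in
general either. Approximation schemes for the log partition function are known for
special classes, such as planar \cite{GJM} and dense \cite{JKM} graphs.
\end{itemize}

We prove that the exponent $L$ of a well-connected network has a polynomial-time
approximation scheme, up to an additive constant (Theorem \ref{exponent.thm}). We then
estimate $u$ itself, for the same networks, with work $n^{O(1)}u^{-\eps}$ for any fixed
$\eps>0$ (Theorem \ref{splitting.thm}). This is a form of logarithmic efficiency that
holds uniformly over the networks. The main step, Theorem \ref{rc.thm}, needs no
connectivity assumption. It also gives an approximation scheme for the logarithm of
\#BIS on all bipartite graphs. We know of no earlier algorithm with any of these three
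guarantees. Throughout, arithmetic operations, elementary functions, and uniform and
normal random numbers have unit cost, and parallel edges are merged by adding their rates.

Section \ref{rc.sec} presents the basic algorithm and the estimate of the exponent.
Section \ref{splitting.sec} turns it into an unbiased estimator. Section
\ref{examples.sec} discusses three models, and Section \ref{conclusion.sec} concludes.
The proofs are in Appendix \ref{proofs}.

\section{{\it RC} Algorithm}\label{rc.sec}
A {\it cut energy} is a function on $\{-1,1\}^n$, not identically $+\infty$, of the form
\begin{equation}\label{energy}
 F(x)=\sum_i f_i(x_i)+\sum_{i\ne j}b_{ij}\,1_{\{x_i=1,\;x_j=-1\}},
 \qquad f_i(\pm1)\in(-\infty,\infty],\quad b_{ij}\in[0,\infty].
\end{equation}
It can be minimized by one minimum cut computation on $n+2$ vertices \cite{PR}. Every
ferromagnetic Ising model with arbitrary fields has an energy of this form. Put
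\[
 Z(t)=\sum_x e^{-tF(x)} .
\]
To estimate $\ln Z(1)$ we place a copy of $x$ at each leaf of a tree. The copies receive
Gaussian fields and pay a penalty for disagreeing with each other. We call the procedure
the {\it Replicated Cut} ({\it RC}) Algorithm. Below, $|\cdot|$ is the Euclidean norm and
$\avg$ is the arithmetic mean.

\begin{alg}\label{alg.rc} \textbf{{\it RC} Algorithm}\\
{\it Input:} a cut energy $F$ in $n\ge2$ variables and an integer $B\ge4$\\
{\it Output:} an estimate $\Psi$ of $\ln Z(1)$
\begin{algorithmic}[1]
\State Put $\Delta_j=(1+1/B)^{j-1}/n$. Let $D$ be the least integer with
 $\Delta_1+\dots+\Delta_D\ge2\ln(4n)$.
\State Build the complete $B$-ary tree of depth $D$. Write $\ell_j$ for the ancestor at
 depth $j$ of a leaf $\ell$.
\State For each node $\alpha$ at depth $j\ge1$, sample $g_\alpha\sim N(0,\Delta_jI_n)$
 independently.
\State Let $h_\alpha$ be $g_\alpha$ minus the mean of $g$ over the $B$ children of the
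 parent of $\alpha$.
\State For an assignment of vectors $x^\ell\in\{-1,1\}^n$ to the leaves, let $m_\alpha$
 be their mean over the leaves below $\alpha$. Return
 \begin{equation}\label{psi}
 \Psi=\max_{(x^\ell)}\ \avg_\ell\Big[-F(x^\ell)+\sum_{j=1}^D\Big(\ip{h_{\ell_j}}{x^\ell}
 -\frac{\Delta_j}2\,|x^\ell-m_{\ell_{j-1}}|^2\Big)\Big].
 \end{equation}
\end{algorithmic}
\end{alg}

\begin{theorem}\label{rc.thm}
Let $F$ be a cut energy, let $H$ be the entropy of the distribution $e^{-F}/Z(1)$, and put
$\delta=3/B$. The value $\Psi$ is found by one minimum cut computation on
$n^{O(B\log B)}$ vertices. It satisfies $\Em e^{\Psi}\le Z(1)$ and
\begin{equation}\label{rc.bounds}
 \ln Z(1)-\delta H-1\ \le\ (1-\delta)\ln Z\Big(\frac1{1-\delta}\Big)-1
 \ \le\ \Em\Psi\ \le\ \ln Z(1).
\end{equation}
The mean $\bar\Psi$ of $R\ge1$ independent runs satisfies
$\Pm(|\bar\Psi-\Em\Psi|\ge a)\le2e^{-Ra^2}$ for all $a>0$.
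\end{theorem}

Formula (\ref{psi}) can be read as the Bou\'e--Dupuis control representation \cite{BD},
discretized on a sampled tree of scenarios. Our lower bound uses the stochastic
localization process of Eldan \cite{Eldan}, in the form described in \cite{EM}. Perturbed
copies of the variables, without the tree, appear in \cite{HMJ}. The difficulty with a
sampled tree is that the maximizer sees all the scenarios in advance and may exploit them.
Lemma \ref{upper.lem} shows that, with the centering in Step 4, this never lifts
$\Em e^\Psi$ above $Z(1)$, whatever the depth. Hence $B$ can stay constant while the depth
grows like $\log n$, and the tree has polynomial size.

\begin{cor}\label{count.cor}
Let $N$ be the number of independent sets of a bipartite graph, of downsets of a partial
order, or of minimum cuts between two vertices of a network. For every fixed
$\eps\in(0,1)$, one can compute in polynomial time a random number $\widehat N$ such that
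$e^{-3}N^{1-\eps}\le\widehat N\le e^2N$ with probability at least $0.96$.
\end{cor}

We return to the network. Number the vertices $v_1,\dots,v_n$ with the terminals first.
A {\it cell} is a set of terminal cuts obtained by prescribing, for some $i$, which of
$v_1,\dots,v_i$ belong to $S$, in such a way that $v_1$ does and some terminal does not.
For $2\le i\le|T|$, the {\it initial cell} $\sigma_i$ prescribes
$v_1,\dots,v_{i-1}\in S$ and $v_i\notin S$. The initial cells partition the terminal
cuts. A cell with $i<n$ has two children, obtained by prescribing $v_{i+1}$, and a cell
with $i=n$ is a single cut. There are fewer than $2^n$ cells, and each cut lies in at most
$n-1$ of them.

Identify $S$ with the vector that equals $1$ exactly on $S$. The function that equals
$\lambda(S)$ on a cell $\sigma$ and $+\infty$ elsewhere is a cut energy. Run the {\it RC}
Algorithm on it $n+6$ times, and define the {\it weight} $W(\sigma)=e^{\bar\Psi}$. Our
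estimate of the exponent is
\begin{equation}\label{Lhat}
 \widehat L=-\ln\sum_{i=2}^{|T|}W(\sigma_i).
\end{equation}

We state the error bound for all networks, with a term that measures the lack of
connectivity. Given $\gamma\in(0,1)$ and $\eps\in(0,1/2]$, let
\begin{equation}\label{params}
 B=\Big\lceil\frac3{\eps\gamma}\Big\rceil,\qquad
 C=2+2e^{4/(\eps\gamma)},\qquad
 \kappa\ge\ln\big(1+z(1-\gamma)\big).
\end{equation}
For a well-connected network one can take $\kappa=\ln2$. If every cut has
$\lambda(S)\ge4/(\eps\gamma)$, all statements below also hold with $C=2$.

\begin{theorem}\label{exponent.thm}
With the parameters (\ref{params}), $\widehat L$ is computed in time $n^{O(B\log B)}$, and
with probability at least $0.99$,
\begin{equation}\label{exponent.bound}
 |\widehat L-L|\le\eps L+C(1+\kappa).
\end{equation}
In particular, for well-connected networks the error is at most $\eps L+2C$.
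\end{theorem}

\section{{\it Splitting} Algorithm}\label{splitting.sec}
We now use the weights as an importance function on the tree of cells. This follows the
tree estimator of Knuth \cite{Knuth} and the principle of Sinclair and Jerrum \cite{SJ}
that rough counts can be refined to accurate ones. At the leaves we use the coverage
estimator of Karp and Luby \cite{KL}.

For a state $\omega$ of the edges, let $c(\omega)$ be the number of failed terminal cuts.
If $\omega$ has $k$ components and $k'$ of them contain terminals, then
$c(\omega)=2^{k-1}-2^{k-k'}$.

\begin{alg}\label{alg.split} \textbf{{\it Splitting} Algorithm}\\
{\it Input:} the network, the parameters (\ref{params}), and an accuracy $\eta\in(0,1)$\\
{\it Output:} an estimate $\widehat u$ of $u$
\begin{algorithmic}[1]
\State Compute $\widehat L$ in a pilot run, and put
 $L^*=(\widehat L+C(1+\kappa))/(1-\eps)$.
\State $\rho\gets(\kappa+L^*+\ln(100/\eta))/\gamma$,\quad
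 $\Gamma\gets e^{2+3(\rho+\kappa)/B}$,\quad $A\gets\eta^2e^{-L^*}/(100n\Gamma)$
\State $\widehat u\gets0$. Put the pairs $(\sigma_i,1)$, $2\le i\le|T|$, in a list.
\While{the list is not empty}
 \State Remove a pair $(\sigma,p)$, and compute $W(\sigma)$ by fresh runs.
 \State $p(\sigma)\gets\min\{p,\,W(\sigma)/A\}$. Keep $\sigma$ with probability
  $p(\sigma)/p$.
 \If{$\sigma$ is kept and has children $\sigma',\sigma''$}
  \State Add $(\sigma',p(\sigma))$ and $(\sigma'',p(\sigma))$ to the list.
 \ElsIf{$\sigma$ is kept and is a single cut $S$}
  \State Sample $J=\lceil e^{-\lambda(S)}/A\rceil$ independent states $\omega_j$, given
   that $S$ fails.
  \State $\widehat u\gets\widehat u+e^{-\lambda(S)}\,p(\sigma)^{-1}\avg_j c(\omega_j)^{-1}$
 \EndIf
\EndWhile
\State return $\widehat u$
\end{algorithmic}
\end{alg}

\begin{theorem}\label{splitting.thm}
The estimator $\widehat u$ is unbiased. With the parameters (\ref{params}), with
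probability at least $3/4$ it satisfies $|\widehat u-u|\le\eta u$ and is computed with
work at most
\[
 n^{O(B\log B)}\;e^{O(C(1+\kappa))}\;u^{-8\eps}\;\eta^{-2-\eps},
\]
where the implied constants are absolute. For well-connected networks the second factor
depends only on $\eps$ and $\gamma$.
\end{theorem}

\section{Examples}\label{examples.sec}
We report no numerical experiments. The following three models show what the assumption
covers and what can be expected under it.
\begin{itemize}
\item \textbf{Model 1: logarithmic edge connectivity.} Suppose that $n\ge3$ and that the
smallest cut has rate $\lambda_{\min}\ge3\ln n/(1-\gamma)$. At most $n^{2a}$ cuts have
rate at most $a\lambda_{\min}$ \cite{Karger}. Therefore
\[
 z(1-\gamma)\le\int_1^\infty n^{2a}\,(3\ln n)\,n^{-3a}\,da=\frac3n\le1 ,
\]
and the network is well connected, for every choice of terminals. If the smallest
terminal cut has rate $a\lambda_{\min}$, the enumeration of cuts in \cite{Karger} costs
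$n^{O(a)}$. The time in Theorem \ref{exponent.thm} does not depend on $a$.

\item \textbf{Model 2: parallel chains.} Join two terminals by $r$ disjoint paths of $r$
edges each, with $q_e=r^{-2}$. A cut crosses either every path an even number of times or
every path an odd number of times. Hence
$1+z(4/5)\le\cosh(r^{-3/5})^r+\sinh(r^{-3/5})^r$, which tends to $1$. For large $r$ the
network is thus well connected with $\gamma=1/5$. Here $u=(1-(1-r^{-2})^r)^r$, so
$L\sim r\ln r$, whereas the minimum cut approximation gives $2r\ln r$.

\item \textbf{Model 3: the limit of high reliability.} Given a bipartite graph with $N$
independent sets, Provan and Ball \cite{PB} construct a two-terminal network with exactly
$N$ minimum terminal cuts; see also \cite{FFG}. Say that these cuts have $d$ edges. Give
every edge the rate $t=(n+|E|)/(1-\gamma)$, which makes the network well connected. The
union bound gives $ue^{td}\le N+1$. The disjoint events that exactly the edges of one
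minimum terminal cut fail give $ue^{td}\ge N/2$. Also $L\le td$.

A constant-factor estimate of $u$ therefore gives one of $N$. Applied to many disjoint
copies of the bipartite graph, it gives an FPRAS for \#BIS. Taking $\eps=1/(td)$, we see
that the error $\eps L+O(1)$, with an absolute constant, cannot be attained on
well-connected networks in time polynomial in both the size and $1/\eps$, unless \#BIS has
an FPRAS.
\end{itemize}

\section{Conclusions}\label{conclusion.sec}
For well-connected networks, the hardness of terminal unreliability does not extend to its
order of magnitude. The exponent can be found in polynomial time to any fixed relative
precision, up to an additive constant. The cost $1/u$ of crude MC can be lowered to any
fixed positive power of $1/u$, times a polynomial in the size. The underlying estimate
applies to every cut energy.

Two limitations remain. The degree of the polynomial and the constant $C$ are large, so
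the algorithms are not proposed for practical use in their present form. Also, the bounds
are informative only when $\kappa$ is small compared with $L$. They do not cover networks
in which many non-terminal vertices are typically cut off while the terminals stay
connected. We do not know whether the exponent has a polynomial-time approximation scheme
in that case.

\newpage
\begin{appendices}

\section{Proofs}\label{proofs}
We write $H(\nu)$ for the entropy of a distribution $\nu$, in natural units. We use the
Gibbs variational principle: for $t>0$,
\begin{equation}\label{gibbs}
 \ln Z(t)=\max_\nu\big[H(\nu)-t\,\Em_\nu F\big],
\end{equation}
and the maximum is attained at $\nu=e^{-tF}/Z(t)$.

\subsection{The {\it RC} Algorithm}

\begin{lemma}\label{upper.lem}
The output of Algorithm \ref{alg.rc} satisfies $\Em e^\Psi\le Z(1)$.
\end{lemma}

\begin{proof}
For $y\in\mathbb R^n$ put $Q(y)=\sum_xe^{-F(x)+\ip yx}$. Since $|x|^2=n$ on the cube,
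\begin{equation}\label{heat}
 \Em\,Q(y+g)=e^{\Delta n/2}Q(y)\qquad\text{for }g\sim N(0,\Delta I_n).
\end{equation}
For a node $\alpha$ at depth $i$ and an assignment $\mathbf x=(x^\ell)$, define
\[
 \Phi_\alpha(\mathbf x,y)=\avg_{\ell\text{ below }\alpha}\Big[-F(x^\ell)+\ip y{x^\ell}
 +\sum_{j>i}\Big(\ip{h_{\ell_j}}{x^\ell}
 -\frac{\Delta_j}2|x^\ell-m_{\ell_{j-1}}|^2\Big)\Big],
\]
and let $\Psi_\alpha(y)=\max_{\mathbf x}\Phi_\alpha(\mathbf x,y)$. This function depends
only on the Gaussian vectors strictly below $\alpha$. We prove, by induction from the
leaves, that
\begin{equation}\label{induction}
 \Em e^{\Psi_\alpha(y)}\le Q(y)\qquad\text{for every fixed }y.
\end{equation}
The lemma is the case of the root and $y=0$. At a leaf, (\ref{induction}) says that the
largest term of a sum is at most the sum.

Let $\alpha$ be an internal node at depth $i$, let $b$ range over its $B$ children, and
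put $\Delta=\Delta_{i+1}$. The mean of $|x^\ell-m_\alpha|^2$ over the leaves below
$\alpha$ is $n-|m_\alpha|^2$. Hence
\begin{equation}\label{recursion}
 B\,\Phi_\alpha(\mathbf x,y)=\sum_b\Phi_b(\mathbf x,y+h_b)
 -\frac{B\Delta}2\big(n-|m_\alpha|^2\big).
\end{equation}
Fix all the Gaussian vectors, and let $\mathbf x$ attain $\Psi_\alpha(y)$. Adding
$\zeta\in\mathbb R^n$ to the second argument of $\Phi_b$ adds $\ip\zeta{m_b}$ to its
value, and $\sum_bm_b=Bm_\alpha$. So (\ref{recursion}) gives, for every $\zeta$,
\[
 \sum_b\Psi_b(y+h_b+\zeta)\ \ge\ B\Psi_\alpha(y)
 +\frac{B\Delta}2\big(n-|m_\alpha|^2\big)+B\ip\zeta{m_\alpha}.
\]
Now take $\zeta\sim N(0,(\Delta/B)I_n)$, independent of everything else. Then
$\Em_\zeta e^{B\ip\zeta{m_\alpha}}=e^{B\Delta|m_\alpha|^2/2}$, which cancels the only
remaining term that involves $m_\alpha$. We obtain
\begin{equation}\label{key}
 e^{B\Psi_\alpha(y)}\le e^{-B\Delta n/2}\;\Em_\zeta\prod_be^{\Psi_b(y+h_b+\zeta)} .
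\end{equation}
The mean of the vectors $g_b$ has the law of $\zeta$ and is independent of their
deviations $(h_b)$. Therefore the vectors $h_b+\zeta$ are independent
$N(0,\Delta I_n)$. The random functions $\Psi_b$ are independent of these vectors and of
each other. Take expectations in (\ref{key}), and apply (\ref{induction}) to the children
and then (\ref{heat}):
\[
 \Em e^{B\Psi_\alpha(y)}\le e^{-B\Delta n/2}\big(e^{\Delta n/2}Q(y)\big)^B=Q(y)^B .
\]
By Jensen's inequality, (\ref{induction}) holds for $\alpha$.
\end{proof}

For the lower bound we need two classical facts. Let $X$ have a law $\nu$ on
$\{-1,1\}^n$, let $U_s$ be an independent standard Brownian motion in $\mathbb R^n$, and
put
\[
 Y_s=sX+U_s,\qquad M_s=\Em[X\mid Y_r,\ r\le s],\qquad v(s)=\Em|X-M_s|^2 .
\]
The function $v$ is nonincreasing, and $v(0)\le n$. The first fact is that the
{\it innovation} $\widetilde U_s=Y_s-\int_0^sM_r\,dr$ is a standard Brownian motion in
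the filtration of $Y$ \cite[Chapter 7]{LS}. The second is that
$\frac12\int_0^sv(r)\,dr$ is the mutual information between $X$ and $(Y_r)_{r\le s}$
\cite{Duncan,GSV}. Since $Y_s/s\to X$, it follows that
\begin{equation}\label{immse}
 \frac12\int_0^\infty v(s)\,ds=H(\nu).
\end{equation}

\begin{lemma}\label{lower.lem}
For every distribution $\nu$ with $\Em_\nu F<\infty$,
\[
 \Em\Psi\ge(1-3/B)H(\nu)-\Em_\nu F-1 .
\]
\end{lemma}

\begin{proof}
Put $s_0=0$ and $s_j=\Delta_1+\dots+\Delta_j$. We construct the Gaussian vectors together
with a good assignment.

Each node at depth $j$ carries a path of $Y$ on $[0,s_j]$. Given all paths at depth
$j-1$, the nodes at depth $j$ extend the paths of their parents independently, according
to the conditional law of $Y$ given its past. Let $g_\alpha$ be the increment of the
innovation over $[s_{j-1},s_j]$ along the path of $\alpha$. Given the earlier generations,
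these increments are independent $N(0,\Delta_jI_n)$. So the family $(g_\alpha)$ has the
law required in Step 3. Finally, at each leaf $\ell$, sample $x^\ell$ independently from
the conditional law of $X$ given the path of $\ell$. For each fixed leaf, $x^\ell$ and its
path have the joint law of $X$ and $(Y_s)_{s\le s_D}$.

The maximum $\Psi$ is at least the objective in (\ref{psi}) at this assignment. We bound
the expectations of its three terms. First, $\Em F(x^\ell)=\Em_\nu F$.

Second, $\widetilde U_s=U_s+\int_0^s(X-M_r)\,dr$, where $U$ is independent of $X$, and
$\Em\ip{X-M_r}X=v(r)$. Thus $\Em\ip{g_{\ell_j}}{x^\ell}=\int_{s_{j-1}}^{s_j}v$. If
$\alpha\ne\ell_j$ is a sibling of $\ell_j$, then, given the path of their parent,
$g_\alpha$ is centered and independent of $x^\ell$. Consequently
\begin{equation}\label{gain}
 \Em\ip{h_{\ell_j}}{x^\ell}=\Big(1-\frac1B\Big)\int_{s_{j-1}}^{s_j}v(s)\,ds .
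\end{equation}

Third, let $\alpha$ have depth $j-1$. The mean of $|x^\ell-a|^2$ over the leaves below
$\alpha$ is smallest at $a=m_\alpha$. Compare with the value $a=M_{s_{j-1}}$ computed
from the path of $\alpha$. This gives
\begin{equation}\label{penalty}
 \Em\avg_\ell|x^\ell-m_{\ell_{j-1}}|^2\le v(s_{j-1}).
\end{equation}
Put $K=\frac12\int_0^{s_D}v(s)\,ds$. We have $\Delta_1v(0)\le1$, and for $j\ge2$
monotonicity gives
\[
 \Delta_jv(s_{j-1})=\Big(1+\frac1B\Big)\Delta_{j-1}v(s_{j-1})
 \le\Big(1+\frac1B\Big)\int_{s_{j-2}}^{s_{j-1}}v(s)\,ds .
\]
Summing (\ref{gain}) and (\ref{penalty}) over $j$, with the coefficients in (\ref{psi}),
we get
\[
 \Em\Psi\ge-\Em_\nu F+2\Big(1-\frac1B\Big)K-\Big(1+\frac1B\Big)K-\frac12
 =-\Em_\nu F+\Big(1-\frac3B\Big)K-\frac12 .
\]
It remains to compare $K$ with $H(\nu)$. Estimating each $X_i$ by the sign of the $i$th
coordinate of $Y_s$ shows that $v(s)\le4n\,\Pm(N(0,1)>\sqrt s)\le2ne^{-s/2}$. By
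(\ref{immse}) and $s_D\ge2\ln(4n)$, we have $H(\nu)-K\le2ne^{-s_D/2}\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rc.thm}]
Since $(1+1/B)^B\ge2$, we have $D=O(B\log n)$. So there are $nB^D=n^{O(B\log B)}$
variables $x_i^\ell$. With $\ell$ and $\ell'$ ranging independently over the leaves below
$\alpha$,
\[
 \avg_\ell|x^\ell-m_\alpha|^2=\frac12\avg_{\ell,\ell'}|x^\ell-x^{\ell'}|^2
 =2\avg_{\ell,\ell'}\sum_i1_{\{x_i^\ell\ne x_i^{\ell'}\}} .
\]
The Gaussian terms in (\ref{psi}) are linear. Hence the negative of the objective is a cut
energy in these variables, and one minimum cut computation finds $\Psi$.

Lemma \ref{upper.lem} and Jensen's inequality give the last inequality in
(\ref{rc.bounds}). By (\ref{gibbs}),
\[
 (1-\delta)\ln Z\Big(\frac1{1-\delta}\Big)
 =\max_\nu\big[(1-\delta)H(\nu)-\Em_\nu F\big].
\]
Lemma \ref{lower.lem} now gives the middle inequality, and the choice $\nu=e^{-F}/Z(1)$
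gives the first.

For the concentration bound, write $g_\alpha=\sqrt{\Delta_j}\,\xi_\alpha$ with standard
Gaussian vectors $\xi_\alpha$, and let $\alpha^-$ be the parent of $\alpha$. For a fixed
assignment, the random part of the objective is
\[
 \sum_{j=1}^DB^{-j}\sqrt{\Delta_j}\sum_{\alpha\text{ at depth }j}
 \ip{\xi_\alpha}{m_\alpha-m_{\alpha^-}} .
\]
The mean of $|m_\alpha-m_{\alpha^-}|^2$ over a family of siblings is at most the mean of
$|m_\alpha|^2$, which is at most $n$. So the squared norm of the gradient in $\xi$ is at
most
\[
 \sum_{j\ge1}B^{-j}\Delta_jn\le\frac1{B-1-1/B}<\frac12 .
\]
Thus $\Psi$, a maximum of such affine functions, has Lipschitz constant at most
$1/\sqrt2$. The mean of $R$ runs has Lipschitz constant at most $1/\sqrt{2R}$. A
$\theta$-Lipschitz function of a standard Gaussian vector deviates from its mean by $a$ or
more with probability at most $2e^{-a^2/(2\theta^2)}$ \cite[Theorem 5.6]{BLM}. This
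completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{count.cor}]
Each of the three families is described by prescribed coordinates and by constraints that
forbid $x_i=1$, $x_j=-1$. This is clear for downsets. For independent sets, let $x_i=1$
mean ``chosen'' on one side of the graph and ``not chosen'' on the other. Minimum cuts are
the sets that contain the source, omit the sink, and are closed in the residual graph of a
maximum flow \cite{PQ}. So the function that is $0$ on the family and $+\infty$ elsewhere
is a cut energy, with $Z(t)=N$ for all $t>0$. Take $B=\lceil3/\eps\rceil$ and
$\widehat N=e^\Psi$, and apply Theorem \ref{rc.thm} with $R=1$ and $a=2$.
\end{proof}

\subsection{The exponent}
From now on the parameters are those of (\ref{params}). We put $\delta=3/B\le\eps\gamma$
and $\beta=1/(1-\delta)$, and write
\[
 Z(t)=\sum_{\text{terminal cuts }S}e^{-t\lambda(S)},\qquad
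 Z_\sigma(t)=\sum_{S\in\sigma}e^{-t\lambda(S)} .
\]
Note that $u\le Z(1)$ and $Z(1-\gamma)\le e^\kappa$. Let $\pi$ be the distribution
$e^{-\lambda(S)}/Z(1)$ on terminal cuts.

\begin{lemma}\label{weights.lem}
Draw the weights of all cells independently. Then $\Em W(\sigma)\le Z_\sigma(1)$, and with
probability at least $0.99$ every cell satisfies
\begin{equation}\label{weights}
 e^{-2}Z_\sigma(\beta)^{1/\beta}\le W(\sigma)\le e\,Z_\sigma(1).
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $\Em e^\Psi\le Z_\sigma(1)$ and the convexity of the
exponential. By Theorem \ref{rc.thm} with $a=1$ and $R=n+6$, the probability that some
cell violates (\ref{weights}) is at most $2^n\cdot2e^{-n-6}<0.01$.
\end{proof}

\begin{lemma}\label{entropy.lem}
Both $\Em_\pi\lambda(S)$ and $H(\pi)$ are at most $(L+\kappa)/\gamma$.
\end{lemma}

\begin{proof}
By Jensen's inequality,
\[
 e^{\gamma\Em_\pi\lambda(S)}\le\Em_\pi e^{\gamma\lambda(S)}
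 =\frac{Z(1-\gamma)}{Z(1)}\le e^{\kappa+L}.
\]
By (\ref{gibbs}) with $t=1-\gamma$, it follows that
$H(\pi)\le\kappa+(1-\gamma)(L+\kappa)/\gamma\le(L+\kappa)/\gamma$.
\end{proof}

The next lemma shows that the union bound $Z(1)$ has nearly the same exponent as $u$.

\begin{lemma}\label{union.lem}
We have $0\le\ln(Z(1)/u)\le\eps(L+\kappa)+(C-2)(1+\kappa)$.
\end{lemma}

\begin{proof}
Sample $S$ from $\pi$, and then an edge state $\omega$ given that $S$ fails. The pair has
the law $\Pm(\omega)1_{\{S\text{ fails in }\omega\}}/Z(1)$. Hence
$\Em[1/c(\omega)]=u/Z(1)$, and given $\omega$, the cut $S$ is uniform among the failed
terminal cuts. Let $V_1,\dots,V_k$ be the components of $\omega$. As $c(\omega)\le2^k$,
Jensen's inequality gives
\begin{equation}\label{overcount}
 \ln(Z(1)/u)\le\Em\ln c(\omega)\le\Em k .
\end{equation}

Given $\omega$, the set $S$ is a uniform union of components that contains $v_1$,
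conditioned not to contain all the terminals. Before the conditioning, two given
components are separated with probability $1/2$. If one of them has no terminal, the
conditioning does not change this probability. If both have terminals, it removes only
outcomes in which they are not separated. So every edge between different components
crosses $S$ with conditional probability at least $1/2$. Each such edge is counted twice
in $\sum_i\lambda(V_i)$. By Lemma \ref{entropy.lem},
\begin{equation}\label{boundaries}
 \Em\sum_{i=1}^k\lambda(V_i)\le4\,\Em_\pi\lambda(S)\le\frac{4(L+\kappa)}\gamma .
\end{equation}

Put $a=4/(\eps\gamma)$, and let $j$ be the number of components with $\lambda(V_i)<a$.
Since $\lambda$ is subadditive, summing over all unions of these components gives
\[
 (1+e^{-a})^j\le\sum_{S\subseteq V}e^{-\lambda(S)}=2\big(1+z(1)\big)\le2e^\kappa .
\]
As $\ln(1+e^{-a})\ge e^{-a}/2$, we get $j\le2e^a(1+\kappa)=(C-2)(1+\kappa)$. If every cut
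has rate at least $a$, then $j=0$, which justifies the value $C=2$ in that case. Finally,
$k\le j+a^{-1}\sum_i\lambda(V_i)$. Substitute this into (\ref{overcount}) and use
(\ref{boundaries}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{exponent.thm}]
The computation consists of $O(n^2)$ runs of the {\it RC} Algorithm. Suppose that
(\ref{weights}) holds. The initial cells partition the terminal cuts and $\beta\ge1$, so
\[
 e^{-2}Z(\beta)^{1/\beta}\le e^{-2}\sum_iZ_{\sigma_i}(\beta)^{1/\beta}
 \le e^{-\widehat L}\le e\,Z(1).
\]
By (\ref{gibbs}) and Lemma \ref{entropy.lem},
\[
 \beta^{-1}\ln Z(\beta)\ge\ln Z(1)-\delta H(\pi)\ge-L-\eps(L+\kappa).
\]
Together with Lemma \ref{union.lem}, this gives
\[
 -1-\eps(L+\kappa)-(C-2)(1+\kappa)\le\widehat L-L\le2+\eps(L+\kappa),
\]
and (\ref{exponent.bound}) follows.
\end{proof}

\subsection{The {\it Splitting} Algorithm}
For the analysis, draw the weights of all cells in advance, independently of the pilot
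run. This does not change the law of the output, because each cell is examined at most
once. Condition on the pilot run and on the weights. A cell $\sigma$ is then reached and
kept with probability
\begin{equation}\label{keep}
 p(\sigma)=\min\big\{1,\ \min_\tau W(\tau)/A\big\}>0,
\end{equation}
where $\tau$ ranges over $\sigma$ and its ancestors. We write $p(S)$ when the cell is the
single cut $S$. Let $X_S$ be the contribution of $S$ to $\widehat u$, and put
\[
 \mu(S)=e^{-\lambda(S)}\,\Em\big[1/c(\omega)\mid S\text{ fails}\big].
\]

\begin{lemma}\label{unbiased.lem}
The output of Algorithm \ref{alg.split} is unbiased, even given the pilot run and the
weights.
\end{lemma}

\begin{proof}
By (\ref{keep}), $\Em X_S=\mu(S)$. Moreover,
\[
 \sum_S\mu(S)=\Em\sum_{S\text{ fails in }\omega}\frac1{c(\omega)}
 =\Pm\big(c(\omega)\ge1\big)=u,
\]
where $S$ ranges over the terminal cuts.
\end{proof}

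\begin{proof}[Proof of Theorem \ref{splitting.thm}]
With probability at least $0.98$, the pilot run satisfies (\ref{exponent.bound}) and the
weights satisfy (\ref{weights}). Since $\eps\le1/2$, the former implies
\begin{equation}\label{pilot}
 L\le L^*\le(1+4\eps)L+4C(1+\kappa).
\end{equation}
To bound the error, condition on such a pilot run and such weights. Call a terminal cut
{\it light} if $\lambda(S)\le\rho$, and {\it heavy} otherwise.

{\it Heavy cuts.} Their expected contribution is at most
\begin{equation}\label{heavy}
 \sum_{S\text{ heavy}}e^{-\lambda(S)}\le e^{-\gamma\rho}Z(1-\gamma)
 \le e^{\kappa-\gamma\rho}\le\frac{\eta u}{100}.
\end{equation}
By Markov's inequality, it exceeds $\eta u/2$ with probability at most $0.02$.

{\it Light cuts.} There are at most $e^{(1-\gamma)\rho}Z(1-\gamma)\le e^{\rho+\kappa}$ of
them. By H\"older's inequality and (\ref{weights}), every cell $\tau$ satisfies
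\[
 \sum_{S\in\tau\text{ light}}e^{-\lambda(S)}
 \le e^{\delta(\rho+\kappa)}Z_\tau(\beta)^{1/\beta}\le\Gamma\,W(\tau).
\]
If $p(\sigma)<1$, then $p(\sigma)=W(\tau)/A$ for a cell $\tau\supseteq\sigma$. Hence
\begin{equation}\label{small}
 \sum_{S\in\sigma\text{ light}}e^{-\lambda(S)}\le\Gamma A\,p(\sigma)
 \qquad\text{whenever }p(\sigma)<1 .
\end{equation}

Cuts in different initial cells contribute independently. If $\sigma$ is the smallest cell
that contains two different cuts $S$ and $S'$, then both are kept with probability
$p(S)p(S')/p(\sigma)$. Therefore
\[
 \operatorname{Cov}(X_S,X_{S'})=\mu(S)\mu(S')\Big(\frac1{p(\sigma)}-1\Big).
\]
For a single light cut, $c(\omega)^{-2}\le c(\omega)^{-1}$ gives
\[
 \operatorname{Var}X_S\le\mu(S)^2\Big(\frac1{p(S)}-1\Big)
 +\mu(S)\,\frac{e^{-\lambda(S)}}{J\,p(S)} .
\]
The last fraction is at most $\Gamma A$. This follows from the choice of $J$ if $p(S)=1$,
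and from (\ref{small}) otherwise.

Let $\mu(\sigma)$ be the sum of $\mu(S)$ over the light cuts in $\sigma$. By
(\ref{small}), $\mu(\sigma)(1/p(\sigma)-1)\le\Gamma A$ for every cell. Each cut lies in at
most $n-1$ cells, so $\sum_\sigma\mu(\sigma)\le(n-1)u$. Altogether,
\[
 \operatorname{Var}\sum_{S\text{ light}}X_S
 \le\sum_\sigma\mu(\sigma)^2\Big(\frac1{p(\sigma)}-1\Big)+\Gamma Au
 \le n\Gamma Au\le\frac{\eta^2u^2}{100}.
\]
By Chebyshev's inequality, the contribution of the light cuts is within $\eta u/2$ of its
mean, except with probability $0.04$. By Lemma \ref{unbiased.lem} and (\ref{heavy}), this
mean lies between $u-\eta u/100$ and $u$. Thus $|\widehat u-u|\le\eta u$ outside the
exceptional events.

{\it Work.} Now condition only on a pilot run that satisfies (\ref{pilot}). By
(\ref{keep}) and Lemma \ref{weights.lem}, the expected number of kept cells is at most
\[
 \sum_\sigma\frac{Z_\sigma(1)}A\le\frac{nZ(1)}A .
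\]
A weight is computed only for an initial cell or for a child of a kept cell. The number of
sampled edge states is at most the number of kept cells plus $Z(1)/A$. So the expected work
is at most $n^{O(B\log B)}Z(1)/A$, where
\[
 Z(1)/A=100\,n\,\eta^{-2}\,\Gamma\,Z(1)e^{L^*}\ge1 .
\]
Lemma \ref{union.lem} and (\ref{pilot}) give
\[
 \ln\big(Z(1)e^{L^*}\big)\le5\eps L+5C(1+\kappa).
\]
Since $\delta\le\eps\gamma$ and $L^*\le3L+4C(1+\kappa)$, we also have
\[
 \ln\Gamma\le2+\eps\big(2\kappa+L^*+\ln(100/\eta)\big)
 \le3\eps L+\eps\ln(1/\eta)+O\big(C(1+\kappa)\big).
\]
So the expected work obeys the stated bound. The work exceeds ten times its expectation
with probability at most $0.1$. All the exceptional events together have probability at
most $0.02+0.02+0.04+0.1<1/4$.
\end{proof}

\end{appendices}

\end{document}
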